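# Sharp convergence conditions for the greedy double-block nonlinear Bregman–Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy double-block nonlinear Bregman–Kaczmarz method, which uses greedily chosen rows and $\tau$ random columns of the Jacobian. We prove linear convergence under a weaker condition than the known one, at a better rate, and without assuming a smooth penalty or full column rank. The constant in the condition is optimal: just beyond it, the method can diverge for every step size. Reweighting the choice of one column removes the condition for every $\tau$. We also prove that the original method recovers sparse vectors from underdetermined nonlinear Gaussian measurements with any fixed fraction of the columns.

**Keywords:** nonlinear equations, column-block method, Bregman distance, sparse recovery

## 1. Introduction

A sparse solution of a nonlinear system can be sought through the problem
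$$\min_{x\in\mathcal D}\varphi(x)\quad\text{s.t.}\quad F(x)=0,$$
where $F:\mathcal D\subseteq\mathbb R^n\to\mathbb R^m$ and the standard penalty is $\varphi_\lambda(x)=\lambda\|x\|_1+\frac12\|x\|^2$. For linear equations this leads to the Bregman and sparse Kaczmarz methods [1–3]. Gower, Lorenz and Winkler [4] treated nonlinear equations, and Xiao, Gao and Yin [5] introduced greedy row blocks. Column sampling with fixed step sizes is analyzed for linear problems in [6–8].

Less is known when the step size depends on the sampled columns. Bao, Li, Xing and Li [10] proposed the greedy double-block nonlinear Bregman–Kaczmarz (GDBNK) method. Their convergence theorem assumes a smooth penalty, full column rank, and nearly equal singular values of the Jacobian blocks. The first two assumptions exclude $\varphi_\lambda$ and underdetermined systems. Similar restrictions appear in [9]. For the related Polyak step, Omiya, Poirion and Takeda [11] proved convergence with Haar and Gaussian sketches and showed that coordinate sketches admit no uniform one-step bound.

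We show that the dependence of the step on the columns acts as an addition $\chi$ to the tangential cone constant $\eta$. This gives the following results.

- GDBNK converges linearly if $\eta+\chi<1$, for nonsmooth penalties and any rank. In the setting of [10], the contraction constant improves by a factor of at least $2n/(\theta\tau)$, where $\theta$ is the greedy threshold (Theorem 1).
- The constant $1$ in this condition cannot be increased (Theorem 4).
- Small changes to the sampling or the step remove the condition for all $1\le\tau\le n$ and $\eta<1$ (Theorems 1 and 2).
- Sparse solutions are recovered exactly, although column sampling moves the dual iterates out of the row space of the Jacobian (Theorems 3 and 5).

Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean or spectral norm. We fix a solution $\hat x\in\mathcal D$ and put $A=\nabla F(\hat x)$. For a row set $I$, $F_I$ and $\nabla F_{I,:}$ denote the corresponding rows. For a column set $J$, $u_J\in\mathbb R^n$ agrees with $u$ on $J$ and vanishes elsewhere. The symbol $\mathbb E_k$ denotes expectation given the history before the $k$th column draw.

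Section 2 describes the method and Section 3 analyzes its convergence. Section 4 works out two examples, and Section 5 concludes.

## 2. Greedy double-block method with uniform or weighted columns

We begin with the assumptions and two lemmas.

**Definition 1** ([12]). $F$ satisfies the componentwise tangential cone condition on $\mathcal D$ with constant $\eta\in[0,1)$ if, for all $i$ and all $x,y\in\mathcal D$,
$$|F_i(x)-F_i(y)-\langle\nabla F_i(x),x-y\rangle|\le\eta|F_i(x)-F_i(y)|.\tag{1}$$

**Assumption 1.**

1. $\mathcal D$ is closed, and $F$ is continuously differentiable with bounded Jacobian on $\mathcal D$.
2. $F$ satisfies (1).
3. $\varphi=\varphi_1+\varphi_2$ is $\gamma$-strongly convex. Here $\varphi_1$ is convex with $M_1$-Lipschitz gradient, and $\varphi_2$ is a maximum of finitely many affine functions.
4. Either $\mathcal D$ is a convex polyhedron, such as a box or $\mathbb R^n$, or $A$ has full column rank.

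Applying (1) at $\hat x$ gives
$$(1-\eta)|F_i(x)|\le|(A(x-\hat x))_i|\le(1+\eta)|F_i(x)|.\tag{2}$$
Hence the solution set is the closed convex set $S=\mathcal D\cap(\hat x+\ker A)$.

For a dual point $x^*$, always write $x=\nabla\varphi^*(x^*)$. Define
$$V(x^*)=\min_{y\in S}D_\varphi^{x^*}(x,y),\qquad D_\varphi^{x^*}(x,y)=\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle .$$
Let $\Pi(x^*)$ be the minimizer and let $e=x-\Pi(x^*)$. We have $D_\varphi^{x^*}(x,y)=\varphi^*(x^*)-\langle x^*,y\rangle+\varphi(y)$, and $\nabla\varphi^*$ is $1/\gamma$-Lipschitz. Together with strong convexity, this gives
$$\frac\gamma2\|e\|^2\le V(x^*),\qquad V(x^*+z)\le V(x^*)+\langle z,e\rangle+\frac{\|z\|^2}{2\gamma}.\tag{3}$$

Fix $\theta\in(0,1]$. For $x\in\mathcal D\setminus S$, put
$$I=\{i:F_i(x)^2\ge\theta\|F(x)\|_\infty^2\},\qquad r=\|F_I(x)\|,\qquad g=\nabla F_{I,:}(x)^TF_I(x),$$
and set $v=g/\|g\|$ and $\ell=r^2/\|g\|$. Let $\overline\nu$ be a constant with $\|g\|\le\overline\nu r$ on $\mathcal D\setminus S$.

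**Lemma 1.** *Under Assumption 1, there are finite constants $K,M$ such that, whenever $x\in\mathcal D\setminus S$, we have $g\ne0$ and*
$$\langle v,e\rangle\ge(1-\eta)\ell,\qquad \|e\|\le K\ell,\qquad V(x^*)\le\frac M2\|e\|^2.\tag{4}$$
*Moreover, $\mu:=\inf r^2/V>0$ over these points. If $A$ has full column rank and smallest singular value $\sigma$, one may take $K=\overline\nu(1+\eta)\sqrt m/\sigma$. If $\varphi$ is $M$-smooth, that value of $M$ is admissible.*

*Proof.* By (1) with $y=\Pi(x^*)$, we have $F_i(x)\langle\nabla F_i(x),e\rangle\ge(1-\eta)F_i(x)^2$. Summing over $I$ shows that $g\ne0$ and gives the first inequality. Since $Ae=A(x-\hat x)$, (2) yields
$$\overline\nu\ell\ge r\ge\|F(x)\|_\infty\ge\frac{\|Ae\|}{(1+\eta)\sqrt m}.\tag{5}$$
The explicit constants follow from (5) and the definition of smoothness. By (3) and (5), the other claims follow once we prove $V\le C\|Ae\|^2$.

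For this we use a polyhedral argument of the kind in [3, Section 3]. If $A$ has full column rank, replace $\mathcal D$ by $\mathbb R^n$ in this argument, which leaves $S=\{\hat x\}$ unchanged. Let $\mathcal P$ be the polyhedron of points of $\mathcal D$ at which every affine piece of $\varphi_2$ that is active at $x$ is also active. Only finitely many such polyhedra occur. Hoffman's lemma [13] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints.

If $\mathcal P\cap S\neq\emptyset$, it provides $y\in\mathcal P\cap S$ with $\|x-y\|\le C\|Ae\|$. Every subgradient of $\varphi_2$ at $x$ is then a subgradient at $y$. Thus $\varphi_2$ contributes nothing to $D_\varphi^{x^*}(x,y)$, and $V\le\frac{M_1}2\|x-y\|^2$.

Otherwise, the polyhedron $A(\mathcal P-\hat x)$ omits $0$, so $\|Ae\|$ is bounded below by a positive constant. Choose $y\in S$ with $\|x-y\|\le C\|Ae\|$. Then
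$$V\le\tfrac{M_1}2\|x-y\|^2+2\operatorname{Lip}(\varphi_2)\|x-y\|\le C'\|Ae\|^2.\qquad\square$$

We consider two rules for drawing a set $J$ of $\tau$ columns.

- **Uniform rule.** All sets are equally likely, as in [10].
- **Weighted rule.** Draw one index $j$ with probability $v_j^2$, and draw the other $\tau-1$ uniformly without replacement. Then $\mathbb P(J)=\|v_J\|^2/\binom{n-1}{\tau-1}$.

The second rule is the Lahiri–Midzuno scheme, which makes ratio estimators unbiased in survey sampling [14, 15]. For the uniform rule, define
$$\omega(x)=\frac{\max_jg_j^2-\min_jg_j^2}{\min_{|J|=\tau}\|g_J\|^2},\qquad \beta(x)=\frac{n-\tau}{n-1}\,\omega(x),$$
with $\beta=\infty$ if some block $g_J$ vanishes. For the weighted rule, set $\beta=0$.

**Lemma 2.** *Let $d=v_J/\|v_J\|^2$. Under either rule, if $\beta<\infty$, then*
$$\|\mathbb Ed-v\|\le\frac\beta2,\qquad \mathbb E\|d\|^2\le(1+\beta)\frac n\tau .$$

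*Proof.* Under the weighted rule, $\mathbb Ed=\sum_Jv_J/\binom{n-1}{\tau-1}=v$ and $\mathbb E\|d\|^2\le\binom n\tau/\binom{n-1}{\tau-1}=n/\tau$.

Under the uniform rule we may assume $\tau<n$. Put $w_j=\mathbb E[1_{j\in J}\|v_J\|^{-2}]$. Then
$$\mathbb Ed=(w_jv_j)_j,\qquad\sum_jw_jv_j^2=1,\qquad\sum_jw_j=\tau\,\mathbb E\|d\|^2 .$$
For $i\ne j$, cancelling the sets that contain both indices gives
$$w_i-w_j=\binom n\tau^{-1}\sum_H\frac{v_j^2-v_i^2}{(\|v_H\|^2+v_i^2)(\|v_H\|^2+v_j^2)},\tag{6}$$
where $H$ runs over the sets of size $\tau-1$ that avoid $i$ and $j$.

Choose $i$ to minimize $v_i^2$, so that $w_i=w_{\max}$. For $j\neq i$ and $i'\ne j$, let $w_{j,i'}=\mathbb E[1_{j\in J,\,i'\notin J}\|v_J\|^{-2}]$. By (6), $w_i-w_j\le\omega\,w_{j,i}$. Exchanging $i$ and $i'$ in the sets $J$ shows that $w_{j,i}\le w_{j,i'}$. Since $\sum_{i'\ne j}w_{j,i'}=(n-\tau)w_j$, we obtain
$$w_{\max}\le(1+\beta)w_{\min}.\tag{7}$$

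Under the probabilities $v_j^2$, the numbers $w_j$ have mean $1$ and variance $\|\mathbb Ed-v\|^2$. Hence $w_{\min}\le1$, and by (7) they lie in an interval of length at most $\beta$. Their variance is therefore at most $\beta^2/4$. Also $w_{\max}\le1+\beta$, which gives the second bound. $\square$

**Algorithm 1.** Given $x_0^*$, $\delta>0$, $\theta\in(0,1]$ and $1\le\tau\le n$, set $x_0=\nabla\varphi^*(x_0^*)$. For $k=0,1,\dots$:

1. If $F(x_k)=0$, keep all later iterates fixed. Otherwise form the greedy row set $I_k$.
2. Draw $J_k$ by the uniform or the weighted rule.
3. Set $x_{k+1}^*=x_k^*-\gamma\delta\,\dfrac{r_k^2}{\|(g_k)_{J_k}\|^2}\,(g_k)_{J_k}$.
4. Set $x_{k+1}=\nabla\varphi^*(x_{k+1}^*)$.

With the uniform rule, this is exactly the GDBNK method of [10].

## 3. Convergence analysis

A random step may leave $\mathcal D$, so we use a stopping time. Let $\mathcal U\ni x_0^*$ be a set of dual points with $\nabla\varphi^*(\mathcal U)\subseteq\mathcal D$, and let $T=\inf\{k:x_k^*\notin\mathcal U\}$. If $\mathcal D=\mathbb R^n$, the choice $\mathcal U=\mathbb R^n$ gives $T=\infty$.

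Let $K,M$ satisfy (4) on $\mathcal U$. Taking suprema over $x^*\in\mathcal U$ with $x\notin S$, define
$$\overline\beta=\sup\beta,\qquad\chi=\sup\frac{\beta\|e\|}{2\ell}\le\frac{\overline\beta K}2,\qquad q=(1+\overline\beta)\frac n\tau .$$
By (4), $\overline\beta\le2\chi/(1-\eta)$. We write $V_k=V(x_k^*)$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that*
$$\eta+\chi<1,\qquad0<\delta<\frac{2(1-\eta-\chi)}q.\tag{8}$$
*Put $\varepsilon=1-\eta-\chi-\delta q/2$ and $c=2\gamma\delta\varepsilon/(MK^2)$. Then Algorithm 1 satisfies*
$$\mathbb E[V_k1_{k\le T}]\le(1-c)^kV_0 .\tag{9}$$
*On $\{T=\infty\}$, the iterates converge almost surely to some $x_\infty\in S$, and*
$$\mathbb E[\|x_k-x_\infty\|1_{T=\infty}]\le\frac{K\sqrt{2qMV_0}}{\gamma\varepsilon}(1-c)^{k/2}.$$
*If $\mathcal U$ contains the ball of radius $R$ about $x_0^*$, then $\mathbb P(T<\infty)\le K\sqrt{2qMV_0}/(\varepsilon R)$.*

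*For the weighted rule, (8) reduces to $0<\delta<2(1-\eta)\tau/n$.*

*Proof.* Terms with $x_k\in S$ are interpreted as zero. For $k<T$, the update is $x_{k+1}^*-x_k^*=-\gamma\delta\ell_kd_k$. By Lemmas 1 and 2,
$$\langle\mathbb E_kd_k,e_k\rangle\ge(1-\eta)\ell_k-\tfrac12\beta(x_k)\|e_k\|\ge(1-\eta-\chi)\ell_k .$$
Substitution in (3) gives
$$\mathbb E_kV_{k+1}\le V_k-\gamma\delta(1-\eta-\chi)\ell_k^2+\frac{\gamma\delta^2q}2\ell_k^2=V_k-\gamma\delta\varepsilon\ell_k^2.\tag{10}$$
Since $\ell_k^2\ge2V_k/(MK^2)$, induction proves (9).

Call $\Phi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave, is differentiable on $(0,\infty)$, and satisfies $\Phi'(V)\|e\|\ge1$ at the points of $\mathcal U$ with $x\notin S$. By (4), $\Phi(t)=\sqrt{2Mt}$ is admissible. For admissible $\Phi$, concavity and (10) give
$$\Phi(V_k)-\mathbb E_k\Phi(V_{k+1})\ge\gamma\delta\varepsilon\,\ell_k^2/\|e_k\|.$$
Summing this inequality and (10) separately, we find
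$$\mathbb E\sum_{k<T}\ell_k^2\le\frac{V_0}{\gamma\delta\varepsilon},\qquad \mathbb E\sum_{k<T}\frac{\ell_k^2}{\|e_k\|}\le\frac{\Phi(V_0)}{\gamma\delta\varepsilon}.\tag{11}$$
Now $\ell_k\le K\ell_k^2/\|e_k\|$ and $\mathbb E_k\|d_k\|\le\sqrt q$. Therefore
$$\mathbb E\sum_{k<T}\|x_{k+1}^*-x_k^*\|\le\frac{K\sqrt{2qMV_0}}\varepsilon .\tag{12}$$

Markov's inequality gives the bound on $\mathbb P(T<\infty)$. On $\{T=\infty\}$, (12) shows that $x_k^*$, and hence $x_k$, converges almost surely. By (3) and (9), $\|e_k\|\to0$ there, so the limit lies in $S$. Finally, apply (12) from time $k$ onward, and use (9), Jensen's inequality and the Lipschitz bound for $\nabla\varphi^*$. $\square$

**Remark 1 (comparison with [10, Theorem 1]).** The proof in [10] keeps the iterates in $\mathcal D$ and uses the inequalities
$$\underline\nu r\le\|g_J\|\le\|g\|\le\overline\nu r\qquad(|J|=\tau).\tag{13}$$
We compare the results under (13), because bounds on the nonzero singular values of the blocks do not suffice. For example, let $F(x)=x$, $\varphi=\frac12\|\cdot\|^2$ and $x_0=(1,\sqrt\theta,\dots,\sqrt\theta)$. All these singular values equal $1$. Yet with probability $1-\tau/n$ the first step has length at least $\delta/\sqrt{\tau\theta}$, which is unbounded as $\theta\to0$. Compare [11, Proposition D.2].

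Put $\kappa=\overline\nu/\underline\nu$ and $K_0=\overline\nu(1+\eta)\sqrt m/(\sqrt\theta\sigma)$. The conditions and rate of [10] are
$$\varepsilon_0:=1-\eta-(\kappa^2-1)K_0-\frac{\delta\kappa^2n}{2\tau}>0,\qquad c_0=\frac\tau n\cdot\frac{\gamma\delta\varepsilon_0}{MK_0^2}.$$
Lemma 1 gives $K\le\sqrt\theta K_0$. In a block of least norm, exchange the entry of smallest modulus for the largest entry of $g$. This shows that $\omega\le\kappa^2-1$. Consequently,
$$\chi\le\frac{\sqrt\theta(n-\tau)}{2(n-1)}(\kappa^2-1)K_0,\qquad\varepsilon\ge\varepsilon_0,\qquad c\ge\frac{2n}{\theta\tau}\,c_0 .$$

The earlier condition also restricts $\tau$ severely. Averaging (13) over $J$ gives $\kappa^2\ge n/\tau$. If $\overline\nu$ bounds the row norms of $A$, then $n\sigma^2\le m\overline\nu^2$, so $K_0\ge\sqrt n$. Thus $\varepsilon_0>0$ forces $\tau>n-\sqrt n$.

Drawing directly from the weighted rule requires all of $g_k$. The next two variants evaluate only the block $\nabla F_{I_k,J_k}$, as GDBNK does. The first is Lahiri's rejection method [14]. The second needs no bound on the Jacobian and borrows the running maximum of AMSGrad [16].

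**Theorem 2.** *Let Assumption 1 hold, let $0<\delta<2(1-\eta)\tau/n$, and draw $J_k$ uniformly. Put*
$$c'=\frac{\gamma\delta\mu}{\overline\nu^2}\Big((1-\eta)\frac\tau n-\frac\delta2\Big).$$

*(a) Suppose Step 3 is executed with probability $\|(g_k)_{J_k}\|^2/(\overline\nu r_k)^2$, and the iterate is otherwise unchanged. Then $\mathbb E[V_k1_{k\le T}]\le(1-c')^kV_0$, where rejected steps are counted.*

*(b) Suppose Step 3 is replaced by*
$$x_{k+1}^*=x_k^*-\frac{\gamma\delta}{L_k}(g_k)_{J_k},\qquad L_k=\max_{i\le k}\frac{\|(g_i)_{J_i}\|^2}{r_i^2},$$
*with no move while $L_k=0$. Then $\limsup_kV_k^{1/k}\le\exp(-c')$ almost surely on $\{T=\infty\}$.*

*Proof.* (a) A step is accepted with probability $\frac\tau n\|g_k\|^2/(\overline\nu r_k)^2$. Given acceptance, $J_k$ follows the weighted rule. Multiply the decrease in (10) by the acceptance probability, and use $\ell_k\|g_k\|=r_k^2$ and $r_k^2\ge\mu V_k$.

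(b) Let $\zeta=\mu((1-\eta)\tau/n-\delta/2)$. For $k<T$ and $x_k\notin S$, put
$$\zeta_k=\frac{\langle(g_k)_{J_k},e_k\rangle-\delta r_k^2/2}{V_k},$$
and put $\zeta_k=\zeta$ otherwise. By (2), (3) and $\|g_k\|\le\overline\nu r_k$, these variables are uniformly bounded. Lemma 1 gives $\mathbb E_k\zeta_k\ge\zeta$. The strong law for bounded martingale differences then gives $\liminf_k k^{-1}\sum_{i<k}\zeta_i\ge\zeta$ almost surely.

Suppose that $T=\infty$ and that $S$ is never reached, since otherwise there is nothing to prove. A nonzero block is almost surely drawn eventually, so $L_k\uparrow L_\infty\in(0,\overline\nu^2]$. Once $L_k>0$, (3) and $\|(g_k)_{J_k}\|^2\le L_kr_k^2$ give $V_{k+1}\le V_k(1-\gamma\delta\zeta_k/L_k)$. Thus
$$\log V_{k+1}-\log V_k\le-\gamma\delta\zeta_k/L_\infty+o(1).$$
Averaging over $k$ proves the claim. $\square$

In the setting of Remark 1, (5) gives $\mu\ge2\sigma^2/(mM(1+\eta)^2)$, so $c'\ge2c_0/\theta$.

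We next identify the limit when $S$ is not a single point. With all columns, dual iterates starting in $\operatorname{range}(A^T)$ stay there. This fact underlies exact recovery by linearized Bregman methods [17]. Column sampling destroys it, so we bound the accumulated deviation.

**Theorem 3.** *Let Assumption 1 hold with $\mathcal D=\mathbb R^n$, and let $P$ be the orthogonal projector onto $\ker A$. Suppose that $Px_0^*=0$ and that, for some $\rho>0$,*
$$\varphi(\hat x+h)\ge\varphi(\hat x)+\rho\|h\|\qquad(h\in\ker A).\tag{14}$$
*Take $\mathcal U=\{x^*:\|Px^*\|\le\rho\}$. Then $\Pi=\hat x$ on $\mathcal U$. If (8) holds, Algorithm 1 converges to $\hat x$ almost surely on $\{T=\infty\}$, and for every admissible $\Phi$,*
$$\mathbb P(T<\infty)\le\frac1\rho\Big(\sqrt{\frac{\gamma\delta qV_0}\varepsilon}+\frac{\chi\,\Phi(V_0)}\varepsilon\Big).\tag{15}$$
*For the weighted rule with $\delta=(1-\eta)\tau/n$, we have $\mathbb P(T<\infty)\le2\gamma V_0/\rho^2$.*

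*Proof.* For $x^*\in\mathcal U$ and $h\in\ker A$,
$$D_\varphi^{x^*}(x,\hat x+h)-D_\varphi^{x^*}(x,\hat x)=\varphi(\hat x+h)-\varphi(\hat x)-\langle Px^*,h\rangle\ge0.$$
Hence $\Pi=\hat x$, and convergence follows from Theorem 1.

Apply (1) with $y=\hat x+th$ and let $|t|\to\infty$. This gives $\langle\nabla F_i(x),h\rangle=0$, so $Pv=0$.

Write $Px^*_{k\wedge T}=Z_k+W_k$, where $Z_k$ is the martingale part and $W_k$ is the sum of the conditional means of the increments. By Lemma 2, the $i$th conditional mean has norm at most $\gamma\delta\ell_i\beta(x_i)/2\le\gamma\delta\chi\ell_i^2/\|e_i\|$. Orthogonality of martingale increments and (11) give
$$\mathbb E\|Z_k\|^2\le\gamma\delta qV_0/\varepsilon,\qquad\mathbb E\|W_k\|\le\chi\Phi(V_0)/\varepsilon .$$
On $\{T\le k\}$ we have $\|Z_k+W_k\|>\rho$. Markov's inequality and $k\to\infty$ prove (15). For the weighted rule $W_k=0$, so we apply Markov's inequality to $\|Z_k\|^2$ instead. $\square$

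For instance, let $\hat x$ be the unique minimizer of $\|\cdot\|_1$ on $S$. By polyhedrality, $\|\hat x+h\|_1\ge\|\hat x\|_1+\rho_1\|h\|$ on $\ker A$ for some $\rho_1>0$. For large $\lambda$, the penalty $\varphi_\lambda$ satisfies (14) with $\rho=\lambda\rho_1-\|\hat x\|$. Starting from $x_0^*=0$, the weighted method then fails to recover $\hat x$ with probability $O(1/\lambda)$, uniformly in $\tau$.

## 4. Examples

Both examples are analytic and concern the original method of [10]. No numerical experiments are reported.

**Example 1.** Let $F(x)=Ax$ and $\varphi=\frac12\|\cdot\|^2$, so that $\eta=0$, and take $\mathcal U=\mathbb R^n$. Theorem 1 gives convergence for small $\delta$ whenever $\overline\beta K/2<1$.

**Theorem 4.** *Let $n=2t+1\ge51$, $3\le\tau<n$ and $\theta\in(0,1]$. There is a matrix $A$ of full column rank with*
$$\chi\le\overline\beta K/2\le\theta^{-1/2}(1+4/t)^5$$
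*for which GDBNK, started at $x_0=\mathbf 1$, has $\mathbb E\|x_k\|^2\to\infty$ exponentially for every $\delta>0$.*

Taking $\theta=1$ and $t\to\infty$ shows that the constant $1$ in $\eta+\chi<1$ is optimal.

*Proof.* For $1<u\le1+4/t$ and each set $Y$ of $t$ columns, put
$$a_Y=u\mathbf 1_Y-\mathbf 1_{Y^c},\qquad d_Y=\frac{(a_Y)_J}{\|(a_Y)_J\|^2},\qquad\beta_u=\frac{n-\tau}{n-1}\cdot\frac{u^2-1}\tau .$$
By symmetry, $\mathbb Ed_Y=w(u\mathbf 1_Y-\xi\mathbf 1_{Y^c})$, where $w,\xi>0$ depend continuously on $u$. All squared block norms lie in $[\tau,\tau u^2]$, so $w\le1/n$. Applying (6) with $a_Y$ in place of $v$, and using (7), we get
$$u^{-4}\beta_u\le\xi-1\le\beta_u.\tag{16}$$

Let $\alpha=\langle a_Y,\mathbf 1\rangle=ut-t-1$ and $f(u)=ut-\xi(t+1)$. Then $f(1+1/t)<0$. Since $\tau\ge3$ and $t\ge25$,
$$f(1+4/t)\ge3-(1+1/t)(8+16/t)/3>0.$$
Let $u_*$ be the first zero of $f$ between these two points. We will choose $u$ slightly below $u_*$, so that $f(u)<0$ and $0<\alpha<3$.

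We first claim that
$$\max_Y|\langle a_Y,x\rangle|\ge\alpha\|x\|/\sqrt n.\tag{17}$$
Write $x=\bar x\mathbf 1+z$ with $z\perp\mathbf 1$, and assume $\bar x\ge0$ by symmetry. Let $Y$ index the $t$ largest entries of $z$. Their sum is at least $t\|z\|_1/(2n)$. If $z$ has at least $t$ positive entries, this follows by averaging those entries. Otherwise, average the nonpositive entries and use $z\perp\mathbf 1$. Hence $\langle a_Y,x\rangle\ge\alpha\bar x+(t/n)\|z\|$. Since $t/n\ge3/\sqrt n$, (17) follows.

We now construct an indefinite quadratic form that grows in expectation. With $P_1=\mathbf 1\mathbf 1^T/n$, define
$$Q=\frac\alpha{w|f(u)|}P_1-\frac{u+1}{w(u+\xi)}(\mathrm{Id}-P_1).$$
Comparing components along $\mathbf 1$ and $\mathbf 1^\perp$ gives $Q\,\mathbb Ed_Y=-a_Y$ for all $Y$.

As $u\uparrow u_*$, the first coefficient of $Q$ tends to $+\infty$ and the second stays bounded. Also, $\mathbb E\langle d_Y,\mathbf 1\rangle^2$ has a positive limit, because the sum of the entries of $(a_Y)_J$ is not constant in $J$. At $u_*$, (16) gives $\alpha=(\xi-1)(t+1)\ge u_*^{-4}\beta_{u_*}n/2$. We can therefore fix $u<u_*$ such that
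$$\mathbb E[d_Y^TQd_Y]>0,\qquad\frac{un\beta_u}{2\alpha}<(1+4/t)^5.\tag{18}$$

List the sets $Y$ in any order. Let $A$ contain the row of the $i$th set $N^{\binom nt-i}$ times, where $N$ is a large integer. By (17), $A$ has full column rank.

Given $x\ne0$, let $Y$ be the first set whose row belongs to the greedy block. Let $N_Y$ be its multiplicity and put $y=\langle a_Y,x\rangle$. All residuals have modulus at most $|y|/\sqrt\theta$, and $|y|\ge\sqrt\theta\alpha\|x\|/\sqrt n$. Thus, uniformly in $x$,
$$g=N_Yy\,(a_Y+O(1/N)),\qquad r^2=N_Yy^2(1+O(1/N)).$$
It follows that $\overline\beta\le\beta_u+O(1/N)$ and that we may take $K\le un/(\sqrt\theta\alpha)+O(1/N)$. By (18), the asserted bound on $\overline\beta K/2$ holds for large $N$.

The next iterate is $x_+=x-\delta y(d_Y+O(1/N))$. Therefore
$$\mathbb E[x_+^TQx_+]=x^TQx+\delta y^2\big(2+O(1/N)\big)+\delta^2y^2\big(\mathbb E[d_Y^TQd_Y]+O(1/N)\big).$$
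For large $N$, chosen independently of $\delta$, the right side is at least $x^TQx+\delta y^2$. This is at least $(1+c_1\delta)x^TQx$, where $c_1=\theta\alpha^2/(n\|Q\|)$. Since $\mathbf 1^TQ\mathbf 1>0$, iteration proves the theorem. $\square$

On the same system, no block $g_J$ vanishes, and the weighted rule gives the identity
$$\mathbb E_k\|x_{k+1}\|^2=\|x_k\|^2-\delta(2-\delta n/\tau)\ell_k^2 .$$
It therefore converges in mean square exactly when $0<\delta<2\tau/n$. So the step range of Theorem 1 for this rule is also sharp at $\eta=0$.

**Example 2.** Let $G\in\mathbb R^{m\times n}$ have independent standard normal entries. On $\mathcal D=\mathbb R^n$, consider
$$F_i(x)=f_i((Gx)_i)-f_i((G\hat x)_i),\qquad f_i\in C^1(\mathbb R),\quad1\le f_i'\le1+\eta .$$
The mean value theorem gives (1), and $\ker A=\ker G$. Let $\hat x$ have $s\geq1$ nonzero entries, the smallest of modulus $\hat x_{\min}$. Put $\Gamma=\|\hat x\|_\infty/\hat x_{\min}$.

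**Theorem 5.** *Fix $p,\vartheta\in(0,1)$, $\theta\in(0,1]$ and $\eta\in[0,1)$. There are constants $c_2,C>0$, depending only on these numbers, such that for $m\le c_2n$ the matrix $G$ has the following property with probability at least $1-C\exp(-c_2m)-1/n$.*

*For all $f_i$ and $\hat x$ as above, all $\tau\ge pn$ and all $\lambda\ge\|\hat x\|_\infty$, run GDBNK with $\varphi_\lambda$, $x_0^*=0$ and $\delta=2\vartheta(1-\eta)\tau/n$. Then $x_k\to\hat x$ on an event $\mathcal E$ with*
$$\mathbb P(\mathcal E)\ge1-C\log(\mathrm e\Gamma)\sqrt{\frac{s\log(\mathrm en/m)}m},$$
*and*
$$\mathbb E[\|x_k-\hat x\|^21_{\mathcal E}]\le2\varphi_\lambda(\hat x)\Big(1-\frac{c_2\hat x_{\min}}{\lambda n\log(\mathrm en/m)}\Big)^k .$$

*Proof.* The constant $C$ may change from line to line. With the stated probability, $G$ has the following properties.

- (G1) $\|G\|\le3\sqrt n$, and the first $4m$ columns form a matrix whose $m$th singular value is at least $\sqrt m/2$.
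- (G2) Every column satisfies $\|G_{:,j}\|_4\le(3m)^{1/4}+2\sqrt{\log n}$.
- (G3) $\|h\|_1\ge\Lambda\|h\|$ on $\ker G$, where $\Lambda=\sqrt m/B$ and $B=C\sqrt{\log(\mathrm en/m)}\ge1$.
- (G4) $\|(G^Ty)_J\|\ge C^{-1}\sqrt n\,\|y\|$ for all $y$ and all $|J|\ge pn$.

Properties (G1) and (G2) follow from the standard Gaussian singular value and concentration bounds. Property (G3) is the Kashin–Garnaev–Gluskin inequality for Gaussian kernels. See [18, Chapters 8–10] for these results.

Property (G4) is a form of erasure robustness [19], and we recall the argument. For a fixed unit vector $y$ and $0<t<1/2$, bounding the Gaussian density gives $\mathbb P(\|(G^Ty)_J\|\le t\sqrt{|J|})\le(t\sqrt{\mathrm e})^{pn}$. Take a net of the unit sphere with mesh $t\sqrt p/6$ and at most $(18/(t\sqrt p))^m$ points. If $m\le pn/2$ and $t=t(p)$ is small, the union bound over the net and all $J$ is at most $\exp(-n)$. The bound $\|G\|\le3\sqrt n$ extends the estimate from the net to the sphere, losing a factor of $2$.

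We may assume $\sqrt s\le\Lambda/8$, since otherwise the theorem holds with $\mathcal E=\emptyset$ for large $C$. For $h\in\ker G$ and any $z$, (G3) and $\|\hat x\|\le\lambda\sqrt s$ give
$$\varphi_\lambda(\hat x+z+h)-\varphi_\lambda(\hat x+z)\ge\lambda(\Lambda-3\sqrt s)\|h\|-2\lambda\|z\|_1+\|h\|\big(\tfrac12\|h\|-\|z\|\big).\tag{19}$$
Taking $z=0$ proves (14) with $\rho=\lambda\Lambda/8$. We use the set $\mathcal U$ of Theorem 3, on which $e=x-\hat x$.

To bound $e$, we split it as in stability proofs for basis pursuit [18, Chapter 11]. By (G1), there is a $4m$-sparse vector $z$ with $Gz=Ge$ and
$$\|z\|\le2\|Ge\|/\sqrt m\le2\|F(x)\|_\infty.$$
Put $h=e-z$. By convexity, the left side of (19) is at most $\langle x^*,h\rangle\le\rho\|h\|$. Hence either $\|h\|\le2\|z\|$, or $\Lambda\|h\|/2\le2\|z\|_1\le4\sqrt m\|z\|$. In both cases,
$$\|e\|\le18B\|F(x)\|_\infty.\tag{20}$$

Next, $g=G^Ty$, where $y$ is supported on $I$ and $r\le\|y\|\le2r$. By Hölder's inequality, $|g_j|\le|I|^{1/4}\|G_{:,j}\|_4\|y\|$. Together with (G1), (G2) and (G4), this gives
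$$\beta\le\frac{C\sqrt{|I|}\,(\sqrt m+\log n)}n,\qquad\ell\ge\frac r{6\sqrt n}\ge\frac{\sqrt{\theta|I|}\,\|F(x)\|_\infty}{6\sqrt n}.$$
The factors $\sqrt{|I|}$ cancel in $\beta/\ell$. By (20),
$$K\le CB\sqrt n,\qquad\chi\le\frac{CB(\sqrt m+\log n)}{\sqrt n}.$$
Since $1\le m\le c_2n$, both $\chi$ and $\overline\beta\le2\chi/(1-\eta)$ are arbitrarily small when $c_2$ is small. Thus (8) holds with $\varepsilon\ge(1-\vartheta)(1-\eta)/2$.

It remains to choose $M$ and $\Phi$. Coordinate $j$ contributes nothing to the Bregman distance of $\|\cdot\|_1$ if $\hat x_j=0$ or $x_j\hat x_j>0$. Otherwise it contributes at most $2|\hat x_j|\le2|e_j|$, and then $|e_j|\ge\hat x_{\min}$. Consequently,
$$V\le\tfrac12\|e\|^2+2\lambda\min\{\sqrt s\|e\|,\ \|e\|^2/\hat x_{\min}\}.$$
We may therefore take $M=5\lambda/\hat x_{\min}$. The same inequality shows that the function defined by
$$\Phi(0)=0,\qquad\Phi'(t)=\frac1{\sqrt t}+\min\Big\{\frac{4\lambda\sqrt s}t,\ \sqrt{\frac{4\lambda}{\hat x_{\min}t}}\Big\}$$
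is admissible. We have $V_0=\varphi_\lambda(\hat x)\le\frac32\lambda s\|\hat x\|_\infty\le\frac32\lambda^2s$. Splitting the integral of $\Phi'$ at $t=4\lambda s\hat x_{\min}$ gives $\Phi(V_0)\le C\lambda\sqrt s\log(\mathrm e\Gamma)$.

Let $\mathcal E$ be $\{T=\infty\}$, less a null set. The probability bound now follows from (15), and the rate follows from (3) and (9). $\square$

## 5. Conclusions

GDBNK converges linearly when $\eta+\chi<1$, without smoothness of the penalty or full column rank. The constant in this condition is optimal, so an unconditional theorem requires changing the method. Weighted sampling, rejection and a running maximum each suffice, for every number of columns. For the nonlinear Gaussian measurements of Example 2, the original method already recovers sparse vectors with any fixed fraction of the columns.

The sharpness result is asymptotic in $n$ and is proved for $\eta=0$ and $\theta=1$. The exact threshold for fixed $\eta>0$ or $\theta<1$ is left open.
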